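# Fitting linear network dynamics to single-cell moments is NP-hard on every unequally spaced rational schedule

Claude

*Autonomous unpublished manuscript*

**Means and covariances of a cell population at three equally spaced time points generically determine its linear dynamics, through an explicit formula. We ask which other sampling schedules permit efficient reconstruction, and settle the question for exact, worst-case data at commensurate times. With equal spacing, the existence of a fitting transition matrix is decidable in polynomial time, and a unique fit is the solution of a linear system. With any other fixed schedule of three or more time points, the set of fits can be a copy of the solution set of any system of trigonometric polynomial equations with rational coefficients. Deciding whether a fit exists is then complete for the existential theory of the reals. Unless NP = RP, no polynomial-time algorithm can even approximate an interaction matrix that the data determine uniquely. The data are rational, except for some three-point schedules, where they lie in a fixed number field. The hard networks are stable and have well-conditioned covariances. They are not generic, and their oscillations are resolved by the common time step of the schedule but not by its longer intervals.**

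Single-cell omics measurements destroy the cells they profile, so a time course consists of unpaired population snapshots. Wang, Al-Radhawi, Lauffenburger and Sontag [1] proved that the first two moments of three equally spaced snapshots generically determine the transition matrix of a system $\dot x=A(x-x_{ss})$. Their reconstruction uses only matrix square roots and symmetric eigendecompositions. It avoids numerical optimization, which failed from most random starting points in their experiments. For three unequally spaced snapshots, their simulations suggest that the solution remains unique, but they give no formula.

Unequal spacing is common. Experiments use doubling schedules such as $0,1,2,4,8$, and an equally spaced series becomes unequal when an interior sample is lost. Is equal spacing a convenience of the proof in [1], or is it what makes the dynamics computable?

Other work on snapshot data develops estimators and identifiability conditions for linear systems [2,3] and for diffusions [4]. The closest complexity results that we know concern a *given* transition matrix: it is NP-hard to decide whether it has a Markovian generator [5] or a stochastic square root [6]. There the difficulty lies in choosing a branch subject to positivity constraints, and the sampling schedule plays no role. Here the transition matrix is unknown and unconstrained.

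We show that the schedule alone decides the worst-case complexity, and that every unequally spaced commensurate schedule is hard. The easy half of this dichotomy is an application of standard methods for simultaneous similarity [7,8]. The hard half is a universality theorem in the spirit of those for point configurations and linkages [9,10]. Its proof encodes equations in a cyclic shift, much like Feynman's clock construction [11], and uses an unobserved time step to multiply unknowns. The main step is then to make one population, with positive definite covariances, impose exactly the constraints of many.

## Results

### Terminology and problem formulation

Suppose that there are at least three measurement times and that their differences have rational ratios. After choosing the origin and unit of time, they form a finite set $S$ of nonnegative integers with $0\in S$ and greatest common divisor $1$. We call $S$ a *schedule* and put $L=\max S$. The schedule is equally spaced exactly when $S=\{0,1,\dots,L\}$. Throughout, $S$ is fixed and the dimension $n$ varies.

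**Definition 1** *A data set consists of vectors $\mu_t\in\mathbb R^n$ and positive definite matrices $\Sigma_t$, for $t\in S$. A real matrix $V$ matches the covariances if*
$$V^t\Sigma_0(V^t)^T=\Sigma_t\qquad(t\in S).$$
*A fit is an affine map $\Phi(x)=Vx+v$ such that $V$ matches the covariances and $\Phi^t(\mu_0)=\mu_t$ for all $t\in S$.*

Data generated by $\dot x=A(x-x_{ss})$ have the fit $V=e^A$, $v=(I-V)x_{ss}$. As in [1], $\mathcal A_{n,1}$ denotes the real matrices whose eigenvalues have imaginary parts in $(-\pi,\pi)$. On this set, $A$ is the principal logarithm of $V$.

We use two identities repeatedly. With $[t]_y=1+y+\dots+y^{t-1}$, every affine map satisfies
$$\Phi^t(x)-x=[t]_V\,(\Phi(x)-x).\tag{1}$$
Also, there are integers $k_t$ with $\sum_{t\in S}k_tt=1$, so for invertible $V$,
$$V=\prod_{t\in S}(V^t)^{k_t}.\tag{2}$$

**Definition 2** *A torus system is a finite list of polynomial equations in $w_1,\bar w_1,\dots,w_k,\bar w_k$, with coefficients in $\mathbb Q(i)$ and monomials written out as products. Its solution set $\mathcal X$ consists of the solutions with all $|w_j|=1$.*

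The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding whether a system of polynomial equations has a real solution. It contains NP.

### Main theorems

**Theorem 1** *Let $S$ be equally spaced. The set of fits of any data set is empty or homeomorphic to a finite product of compact orthogonal, unitary and symplectic groups. In particular, a finite nonzero number of fits is a power of $2$.*

*For data in a fixed real number field, the existence of a fit is decidable in polynomial time. If the fit is unique, it is computable in polynomial time by solving a linear system over that field.*

**Theorem 2** *Let $S$ be unequally spaced. There are a real number field $\mathbb K$ and a constant $\kappa$, depending only on $S$, and a polynomial-time algorithm that converts any torus system into a data set over $\mathbb K$ with the following properties.*

1. *The fits are exactly the maps $x\mapsto V_wx$ for $w\in\mathcal X$. The entries of $V_w$ are polynomials in the numbers $\operatorname{Re}w_j$, $\operatorname{Im}w_j$. Each of these numbers, multiplied by a positive rational constant depending only on $S$, is an entry of $V_w$ at a known position. Thus the set of fits is homeomorphic to $\mathcal X$.*
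2. *Each $V_w$ equals $e^{A_w}$, where $A_w\in\mathcal A_{n,1}$ is normal, has operator norm at most $\kappa$, and has all its eigenvalues in the open left half-plane.*
3. *All eigenvalues of all $\Sigma_t$ lie in $[1/\kappa,\kappa]$.*
4. *If $\mathcal X$ is empty, no matrix matches the covariances.*

*One can take $\mathbb K=\mathbb Q$ if $|S|\ge4$, or if $S$ is $\{0,1,3\}$ or $\{0,2,3\}$.*

**Corollary 3** *Let $S$ be unequally spaced, and consider data over $\mathbb K$.*

1. *Deciding whether a fit exists is $\exists\mathbb R$-complete.*
2. *There is $c>0$ with the following property. Suppose a randomized polynomial-time algorithm returns $A$ to within $c$ in operator norm, with probability at least $2/3$, whenever the data have exactly one fit and this fit is $x\mapsto e^Ax$ with $A$ as in Theorem 2(2). Then NP = RP.*
3. *Some data set has a unique fit whose entries cannot be obtained from $\mathbb K$ by arithmetic, square roots of positive numbers, and taking eigenvalues of real symmetric matrices.*

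Part 3 needs no complexity assumption. It rules out any formula of the type in [1] that would be valid whenever the fit is unique.

We first treat equal spacing. We then encode a torus system in the motion of several symmetric matrices under one unknown orthogonal matrix. Finally, we merge these matrices into a single covariance and use the means to remove the remaining finite ambiguity.

### Equal spacing reduces fitting to linear algebra

Let $S=\{0,\dots,L\}$ and $\delta_k=\mu_{k+1}-\mu_k$. For $j=0,1$, let $\mathcal E_j$ be $\mathbb R^n\oplus\mathbb R$ with inner product matrix $\Sigma_j^{-1}\oplus1$, equipped with the self-adjoint operators
$$0\oplus1,\qquad \Sigma_{k+j}\Sigma_j^{-1}\oplus0\quad(0\le k<L),\qquad \begin{pmatrix}0&\delta_{k+j}\\ \delta_{k+j}^T\Sigma_j^{-1}&0\end{pmatrix}\quad(0\le k<L-1).$$
Let $\mathcal H_{jl}$ be the space of linear maps $\mathcal E_j\to\mathcal E_l$ that intertwine corresponding operators.

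**Lemma 4** *The isometries in $\mathcal H_{01}$ are exactly the maps $\pm(V\oplus1)$, where $V$ is the linear part of a fit. One exists if and only if*
$$\dim\mathcal H_{00}+\dim\mathcal H_{11}=2\dim\mathcal H_{01}.\tag{3}$$

**Proof** Since no time is skipped, $\Phi$ is a fit exactly when $v=\mu_1-V\mu_0$, $V\Sigma_kV^T=\Sigma_{k+1}$ for $k<L$, and $V\delta_k=\delta_{k+1}$ for $k<L-1$. An isometry intertwining $0\oplus1$ has the form $\pm(V\oplus1)$ with $V\Sigma_0V^T=\Sigma_1$. Substituting $V^T=\Sigma_0^{-1}V^{-1}\Sigma_1$ turns the other fitting equations into the other intertwining equations.

The operators are self-adjoint, so both spaces are direct sums of irreducible modules. Let the $\alpha$-th irreducible have multiplicities $p_\alpha$ and $q_\alpha$, and an endomorphism algebra of dimension $d_\alpha$. By Schur's lemma, the two sides of (3) differ by $\sum_\alpha d_\alpha(p_\alpha-q_\alpha)^2$. Thus (3) holds exactly when there is an invertible intertwiner $J$. In that case $J(J^*J)^{-1/2}$ is an isometric one. □

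### Torus systems reduce to a bounded number of matrix relations

From now on $S$ is unequally spaced. We identify $\mathbb C^m$ with $\mathbb R^{2m}$, so complex scalars and matrices also denote real matrices.

A *presentation* has unknowns ranging over the real orthogonal group $\mathbb O_{2m}$. One unknown, $h_0$, is required to be $I$. There are two kinds of relations:

- *linear relations* $hB=B'h'$, where $B,B'$ are given rational matrices with the same singular values;
- *product relations* $hh'=h''$.

Let $\zeta$ be either $i$ or $(3+4i)/5$; the choice is made later. Define a unitary matrix $H$ by $He_j=e_{j+1}$ for $j<m$ and $He_m=\zeta e_1$.

**Lemma 5** *A torus system can be converted in polynomial time into a presentation whose solutions correspond bijectively to $\mathcal X$. The numbers of unknowns and relations are absolute constants. In the solution corresponding to $w$, every unknown is complex-linear, with entries polynomial in $w,\bar w$. One unknown has all the $w_j$ among its entries, one equals $H$, and the inverse of each unknown is again an unknown.*

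**Proof** Introduce variables $u_1,\dots,u_m$ of modulus one for the constant $1$, the $w_j$, the $\bar w_j$, and the partial products of each monomial. The variable for $\bar w_j$ is defined by $w_j\bar w_j=u_1$. After padding with copies of $u_1u_1=u_1$, the system becomes
$$u_1=1,\qquad u_{\alpha_1(j)}u_{\alpha_2(j)}=u_{\alpha_3(j)}\quad(1\le j\le m),\qquad u\in\mathcal L,$$
where $\mathcal L$ is a complex subspace defined over $\mathbb Q(i)$.

Take unknowns $\Delta,\Delta_1,\Delta_2,\Delta_3$, each required to commute with $i\operatorname{diag}(1,\dots,m)$. This says exactly that they are diagonal unitary matrices. Write $\Delta=\operatorname{diag}(u)$. The relation $\Delta e_1e_1^*=e_1e_1^*h_0$ gives $u_1=1$. Define $(\Pi_lx)_j=x_{\alpha_l(j)}$. The relations $\Delta_l\Pi_l=\Pi_l\Delta$ for $l=1,2,3$, together with $\Delta_1\Delta_2=\Delta_3$, give the multiplicative equations.

Let $G$ be $I$ on $\mathcal L$ and $-I$ on $\mathcal L^\perp$. It is a rational orthogonal matrix. With $\mathbf 1$ the all-ones vector, impose
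$$h_1=G\Delta,\qquad \Delta h_2=h_1,\qquad h_2\mathbf 1\mathbf 1^*=\mathbf 1\mathbf 1^*h_0.$$
These relations determine $h_1,h_2$ and say that $Gu=u$, that is, $u\in\mathcal L$. Finally add $h_3=Hh_0$ and, for each unknown $h$ so far, an unknown $h^-$ with $hh^-=h_0$. □

### One unobserved time step enforces products

A *probe* is a family $(Z_t)_{t\in S}$ of symmetric matrices with the same eigenvalues. An orthogonal matrix $W$ *passes* the probe if $W^tZ_0W^{-t}=Z_t$ for all $t\in S$.

**Lemma 6** *There are integers $M,r$, depending only on $S$, with the following property. From a torus system one can compute in polynomial time $r$ rational probes on $\mathbb C^{Mm}=\mathbb R^d$ such that the orthogonal matrices passing all of them are exactly $\pm W_w$, for $w\in\mathcal X$. The matrices $W_w$ are complex-linear, their nonzero blocks are the unknowns of Lemma 5, and*
$$W_w^{Mm}=\zeta I.$$
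*There is a vector $e$, cyclic over $\mathbb R$ for every $W_w$, such that $e,W_we,\dots,W_w^Le$ are coordinate vectors independent of $w$.*

**Proof** Consider a directed cycle in which edge $p$ goes from vertex $p$ to vertex $p+1$. Each edge is blank or is labelled by an unknown. A *single site* is one labelled edge, and a *double site* is two consecutive labelled edges. Starting at vertex $0$, lay down the following sites, each preceded by a run of $2L$ blank edges:

- for each unknown $h$, four single sites labelled $h,h^{-1},h,h^{-1}$;
- for each product relation $hh'=h''$, a double site labelled first $h'$ and then $h$, followed by a single site labelled $(h'')^{-1}$;
- a final single site labelled $H$.

Let $M$ be the length of the cycle, and attach a copy $F_p$ of $\mathbb C^m$ to each vertex. For $w\in\mathcal X$, let $W_w$ map $F_p$ to $F_{p+1}$ by the value of the label of edge $p$, or by $I$ if that edge is blank.

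The product around the cycle from $F_0$ to itself is $H$. Since $H^m=\zeta I$, we get $W_w^{Mm}=\zeta I$. Let $e=e_1\in F_0$. Its orbit under $H$ contains every $e_j$ and $\zeta e_j$, so it spans $F_0$ over $\mathbb R$. Hence $e$ is cyclic for $W_w$. Its first $L$ steps follow blank edges.

We now list the probes. By inspection, $\pm W_w$ passes each of them. We follow what they imply for an arbitrary orthogonal $W$.

*Step 1: the shift structure.* For each $p$, let $Z_t$ be the orthogonal projector onto $F_{p+t}$. These probes give $W^tF_p=F_{p+t}$ for $t\in S$. By (2), $W$ maps $F_p$ onto $F_{p+1}$ by some $g_p\in\mathbb O_{2m}$.

Write $g_p^{(t)}=g_{p+t-1}\cdots g_p$, and call the edges $p,\dots,p+L-1$ the *window* $p$. Let $p\ne q$, and let $(B_t)_{t\in S}$ have the same singular values. To *compare* windows $p$ and $q$ is to use the probe whose only nonzero blocks are $B_t$ in position $(p+t,q+t)$ and $B_t^T$ in the transposed position. Passing it means
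$$g_p^{(t)}B_0=B_t\,g_q^{(t)}\qquad(t\in S).$$
Unless stated otherwise, we take $B_t=I$.

*Step 2: blank edges.* Compare every two entirely blank windows three times, with $B_t$ constant and equal to $I$, to $\operatorname{diag}(1,\dots,2m)$, and to a cyclic permutation matrix of size $2m$. Only scalars commute with the last two. So there are signs $\sigma_t$ with $g_p^{(t)}=\sigma_tI$ for every blank window $p$ and every $t\in S$.

Number the edges of one blank run $0,\dots,2L-1$. The identity $g_{k+t}g_k^{(t)}=g_{k+1}^{(t)}g_k$ gives $g_{k+t}=g_k$ for $0\le k<L$ and $t\in S$. Taking $t=L$ shows that $g_k$ depends only on $k$ modulo $L$. The other shifts then show that it is constant on the run. By (2), this constant is $\prod_t\sigma_t^{k_t}I$, which is the same for every run. Replacing $W$ by $-W$ if necessary, we have $g_p=I$ on all blank edges.

*Step 3: linear relations.* Compare the windows starting at any two single sites with the same label. This assigns one matrix to each unknown. Compare a window starting at a single site labelled $h_0$ with a blank window. This gives $h_0=I$.

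For each relation $hB=B'h'$, compare windows starting at distinct single sites labelled $h$ and $h'$, with $B_0=B$ and $B_t=B'$ for $t>0$. This enforces the relation.

*Step 4: product relations.* Let edges $p,p+1$ be the double site for $hh'=h''$. Compare the window whose last edge is $p$ with a window whose last edge is a single site labelled $h'$. This gives $g_p=h'$. Compare the window starting at $p+1$ with one starting at a single site labelled $h$. This gives $g_{p+1}=h$.

Because $S$ is unequally spaced, there is an integer $s\notin S$ with $0<s<L$. Let $q$ be a single site labelled $h''$, and compare the windows $p+1-s$ and $q+1-s$. For $t<s$, both products are $I$. For $t>s$, they are $hh'$ and $h''$. Nothing is required at $t=s$, when the first window has crossed only half of its site. This comparison therefore enforces exactly $hh'=h''$.

The assigned matrices thus solve the presentation, and $W=W_w$ for some $w\in\mathcal X$. □

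### Many probes can be placed in one covariance matrix

Lemma 6 assumes an orthogonal matrix and several probes. A data set supplies one covariance at each time and allows any transition matrix. To close this gap for three-point schedules, we need a particular algebraic number.

**Lemma 7** *Let $a<b$ be coprime positive integers, let $L=a+b$, and put*
$$\phi(y)=ay^L-Ly^a+b.$$
*The only positive root of $\phi$ is a double root at $1$. If $z$ is a root of largest modulus, then $|z|>1$, $z$ is simple, and $\operatorname{Re}z\ne0$. The only roots of modulus $|z|$ are $z$ and $\bar z$.*

**Proof** We have $\phi(1)=\phi'(1)=0$, and Descartes' rule of signs allows no further positive root. The product of the roots has modulus $b/a>1$, so $|z|>1$. Then $\phi'(z)=aLz^{a-1}(z^b-1)\ne0$.

Suppose $z$ is purely imaginary. If $a$ and $L$ are both odd, then $\operatorname{Re}\phi(z)=b$. Otherwise exactly one is odd, and $\operatorname{Im}\phi(z)\ne0$. Both are contradictions.

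If $\phi(y)=0$ and $|y|=|z|$, then $Ly^a$ has distance $L|z|^a$ from $0$ and distance $a|z|^L$ from $b$. After conjugating $y$ if necessary, $y^a=z^a$. It follows that $y^L=z^L$, and so $y=z$. □

The state space will be a sum of copies of $\mathbb R^d$, called blocks and indexed by $j_0\le j\le r$. Put $\lambda_j=2^j$ for $j\ge0$.

- If $|S|\ge4$, put $j_0=0$ and $\mathbb K=\mathbb Q$.
- If $S=\{0,a,a+b\}$, assume for now that $a<b$. Put $j_0=-1$, $\lambda_{-1}=1/z$ and $\mathbb K=\mathbb Q(\operatorname{Re}z,\operatorname{Im}z)$.

Rescale the probes $Z^{(1)},\dots,Z^{(r)}$ by rational factors so that their norms are at most $1$. For a small $\varepsilon>0$, put $P_t^{(j)}=I+\varepsilon Z_t^{(j)}$ for $j\ge1$ and $P_t^{(j)}=I$ for $j\le0$. Define $C_t$ to be the covariance of the vector with blocks
$$x_j=\lambda_j^t(\eta_j+\varepsilon\eta_{j-1}),\tag{4}$$
where the $\eta_j$ are independent with covariances $P_t^{(j)}$, and $\eta_{j_0-1}=0$. Since $W_w$ is complex-linear and passes the probes, $\bigoplus_j\lambda_jW_w$ matches $(C_t)$. We will show that there are essentially no other matches.

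Let $C_t^{[k]}$ be the covariance of $(x_j)_{j\ge k}$ when $\eta_{k-1}$ is set to zero. Then $C_t^{[j_0]}=C_t$, and for $k<r$,
$$C_t^{[k]}=\begin{pmatrix}I&0\\X_t&I\end{pmatrix}\begin{pmatrix}Q_t&0\\0&C_t^{[k+1]}\end{pmatrix}\begin{pmatrix}I&X_t^T\\0&I\end{pmatrix},\tag{5}$$
where
$$Q_t=|\lambda_k|^{2t}P_t^{(k)},\qquad X_t=\varepsilon\,\iota\,\theta^t,\qquad\theta=\lambda_{k+1}/\lambda_k.$$
Here $\iota$ is the inclusion of block $k+1$ into the sum of the blocks above $k$. Thus $\theta=2$ for $k\ge0$, and $\theta=z$ for $k=-1$.

In the next two subsections, $\|\cdot\|$ is the Frobenius norm. We write $O(x)$ for a quantity of norm at most $n^cx$, where $c$ depends only on $S$. We take $\varepsilon=n^{-c'}$, with the integer $c'$ large enough for the finitely many estimates below. Since $r$ depends only on $S$, so does $c'$.

### Every match is block triangular

**Lemma 8** *Let $V$ match $(C_t^{[k]})$, and let $D=\bigoplus_{j\ge k}|\lambda_j|I$. Then $V=DU+O(\sqrt\varepsilon)$ for a block diagonal orthogonal matrix $U$. Exactly $d$ eigenvalues of $V$, called its innermost eigenvalues, have modulus close to $|\lambda_k|$. Their left invariant subspace is the row space of a real matrix $(I\;\;Y)$ with $Y=O(\sqrt\varepsilon)$.*

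**Proof** We have $C_t^{[k]}=D^{2t}+O(\varepsilon)$. The matrix $R_t=(C_t^{[k]})^{-1/2}V^t(C_0^{[k]})^{1/2}$ is orthogonal, and $V^t=D^tR_t+O(\varepsilon)$ for $t\in S$. For $s\in S$ with $0<s<L$, the identity $V^L=V^{-s}V^LV^s$ gives
$$D^LR_L=R_s^TD^{L-s}R_LD^sR_s+O(\varepsilon).\tag{6}$$
Let $\rho_p$ be the diagonal entries of $D$. Take squared norms in (6), and use that the rows and columns of $R_L$ are unit vectors:
$$\sum_{p,q}(R_L)_{pq}^2\left[\frac{L-s}{L}\rho_p^{2L}+\frac sL\rho_q^{2L}-\rho_p^{2(L-s)}\rho_q^{2s}\right]=O(\varepsilon).$$
By the weighted arithmetic–geometric mean inequality, the bracket is nonnegative. It is bounded below by a positive constant when $p$ and $q$ lie in different blocks. Hence $R_L$ is within $O(\sqrt\varepsilon)$ of a block diagonal orthogonal matrix.

Equation (6) now gives $D^LR_L=R_s^TD^LR_LR_s+O(\sqrt\varepsilon)$. Multiplying each side by its transpose yields $D^{2L}=R_s^TD^{2L}R_s+O(\sqrt\varepsilon)$. So $R_s$ is also within $O(\sqrt\varepsilon)$ of a block diagonal orthogonal matrix. The first claim follows from (2).

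The matrix $DU$ is normal, with eigenvalues of moduli $|\lambda_j|$. Integrate the resolvent of $V$ around a fixed circle enclosing only the smallest of these moduli. The resulting spectral projector differs from the projector onto block $k$ by $O(\sqrt\varepsilon)$. This proves the other claims. □

The next lemma makes this approximate structure exact. On an invariant subspace, the log-determinant of the covariance is affine in time. We choose a combination of these log-determinants that must vanish, but which is a positive definite quadratic form in $Y$ to leading order.

**Lemma 9** *Let $V$ match $(C_t^{[k]})$, with $k<r$. Suppose that $k=j_0$, or that the innermost eigenvalues of $V$ have modulus exactly $|\lambda_k|$. Then*
$$V=\begin{pmatrix}N&0\\E&V'\end{pmatrix},$$
*where $N$ matches $(Q_t)$ and $V'$ matches $(C_t^{[k+1]})$. Moreover, with $T(X)=V'XN^{-1}$,*
$$X_t-X_0=[t]_T\,\Gamma\quad(t\in S),\qquad\text{where }\ \Gamma=EN^{-1}+T(X_0)-X_0.\tag{7}$$

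**Proof** Let $\Lambda=\bigoplus_{j>k}|\lambda_j/\lambda_k|I$. Choose a nonzero real polynomial $\beta(y)=\sum_{t\in S}\beta_ty^t$ as follows.

- If $k>j_0$, take at most three terms, with roots at $1$ and $2$.
- If $k=j_0=0$, take at most four terms, with a double root at $1$ and a root at $2$.
- If $k=j_0=-1$, take $\beta=\phi$.

The first two exist by linear algebra, and have no other positive roots by Descartes' rule. In every case $\beta(1)=\beta(\theta)=0$, and the diagonal entries of $\Lambda^2$ exceed all positive roots of $\beta$. After changing the sign of $\beta$ if necessary, $\beta(\Lambda^2)\succeq c_0I$, where $c_0>0$ depends only on $S$.

Let $\xi=(I\;\;Y)$ be given by Lemma 8, so that $\xi V=N_0\xi$ for some $N_0$. Put
$$f_t=\log\det(\xi C_t^{[k]}\xi^T)-\log\det Q_t.$$
The determinant of $P_t^{(k)}$ is independent of $t$. Therefore
$$f_t=f_0+\ell t,\qquad \ell=2\log\bigl(|\det N_0|/|\lambda_k|^d\bigr).$$
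By hypothesis, $\ell=0$ or $\beta'(1)=0$. In either case $\sum_t\beta_tf_t=0$.

On the other hand, (5) gives
$$\xi C_t^{[k]}\xi^T=(I+YX_t)Q_t(I+YX_t)^T+YC_t^{[k+1]}Y^T.$$
So $F=Q_t^{-1}\xi C_t^{[k]}\xi^T-I$ is $O(\sqrt\varepsilon\,\|Y\|)$. From $\log\det(I+F)=\operatorname{tr}F+O(\|F\|^2)$ we obtain
$$f_t=2\operatorname{tr}(YX_t)+\operatorname{tr}(Y\Lambda^{2t}Y^T)+O(\varepsilon\|Y\|^2).$$
The linear terms cancel exactly in the weighted sum, because $\sum_t\beta_tX_t=\varepsilon\iota\beta(\theta)=0$. Thus
$$0=\operatorname{tr}\bigl(Y\beta(\Lambda^2)Y^T\bigr)+O(\varepsilon\|Y\|^2)\ge\tfrac12c_0\|Y\|^2.$$
Hence $Y=0$, and $V$ has the stated form.

Every positive definite matrix has a unique factorization as in (5), with factors $(Q,X,C')$. Congruence by $V$ sends these factors to
$$\bigl(NQN^T,\ EN^{-1}+T(X),\ V'C'V'^T\bigr).$$
This proves the matching statements, and (1) gives (7). □

By Lemma 8, the operator $T$ is within $O(\sqrt\varepsilon)$ of a normal operator whose eigenvalues have moduli among $|\theta|,2|\theta|,4|\theta|,\dots$. We will use the following consequence for finitely many polynomials $\chi$ depending only on $S$:
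$$\chi(T)\text{ is invertible if }\chi\text{ has no root of modulus }2^j|\theta|,\ j\ge0.\tag{8}$$
In particular, $[L]_T$ is invertible.

### All blocks carry the same orthogonal matrix

**Lemma 10** *In the setting of Lemma 9, the following hold.*

1. *If $k\ge0$, then $V'\iota=2\iota N$ and $E=0$.*
2. *If $k=-1$, then $|z|N$ is orthogonal and the innermost eigenvalues of $V'$ have modulus exactly $1$. Also $q(T)X=0$, where $q(y)=(y-z)(y-\bar z)$ and $X=\iota(z^a-1)$.*

**Proof** Equation (7) implies
$$(T^L-1)(X_s-X_0)=(T^s-1)(X_L-X_0)\qquad(s\in S).\tag{9}$$

*Part 1.* For $s\in S$ with $0<s<L$, equation (9) says that $\psi_s(T)\iota=0$, where
$$\psi_s(y)=(2^s-1)y^L-(2^L-1)y^s+(2^L-2^s).$$
This polynomial vanishes at $1$ and $2$, and both roots are simple by Descartes' rule.

If $|y|=2$, the modulus of the middle term equals the sum of the moduli of the other two. A root on this circle must therefore have $y^L>0$ and $y^s>0$. Since $\gcd S=1$, the only common root of the $\psi_s$ on this circle is $2$.

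If $|y|\ge4$, write $\alpha=2^s$ and $\alpha'=2^{L-s}$. Both are at least $2$, so
$$\frac{|\psi_s(y)|}{|y|^s}\ge(\alpha-1)\alpha'^2-(\alpha\alpha'-1)-\frac{\alpha'-1}{\alpha}=(\alpha'-1)\Bigl((\alpha-1)\alpha'-1-\frac1\alpha\Bigr)>0.$$

The greatest common divisor of the $\psi_s$ is therefore $(y-2)\chi(y)$, with $\chi$ as in (8). Evaluated at $T$, it annihilates $\iota$. Hence $T\iota=2\iota$, which is the first claim. Equation (7) now reads $[L]_T(\Gamma-\varepsilon\iota)=0$. Thus $\Gamma=\varepsilon\iota$, and $E=0$.

*Part 2.* The matrices $(|z|N)^t$ are orthogonal for $t\in S$, so $|z|N$ is orthogonal by (2). Since $a(z^L-1)=L(z^a-1)$, equation (9) gives $\phi(T)X=0$. By Lemma 7, $\phi$ is the real minimal polynomial of $z$ times a polynomial whose roots have modulus below $|z|$. By (8) we may cancel the second factor, so $q(T)X=0$.

Let $\nu$ be an innermost eigenvalue of $V'$, with complex left eigenvector $\xi$. Lemma 8 shows that $\xi\iota\ne0$, so $\xi X\ne0$. But
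$$0=\xi\,q(T)X=\xi X\,q(\nu N^{-1}).$$
Thus $\nu N^{-1}$ has $z$ or $\bar z$ as an eigenvalue. All its eigenvalues have modulus $|\nu||z|$, so $|\nu|=1$. □

An orthogonal matrix with a cyclic vector has distinct complex eigenvalues, and the cyclic vector has a nonzero component along each eigenvector. This applies to $W_w$ and $e$. Below, eigenvectors of $W_w$ are taken in the complexification of $\mathbb R^d$.

**Theorem 11** *Let $V$ match $(C_t)$. Then $V$ is block lower triangular, and there are $w\in\mathcal X$ and $\sigma=\pm1$ such that its restriction to the blocks $j\ge0$ is $\bigoplus_{j\ge0}2^j\sigma W_w$.*

*The diagonal block $N$ of index $j_0$ is diagonal in the eigenbasis of $W_w$. Each of its eigenvalues is the corresponding eigenvalue of $\lambda_{j_0}W_w$ times a factor $\tau$ from a finite set depending only on $S$. If every factor is $1$, then $V=\bigoplus_j\lambda_jW_w$.*

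**Proof** If $j_0=-1$, first apply Lemmas 9 and 10(2). In either case we obtain a match for $(C_t^{[0]})$ that satisfies the hypothesis of Lemma 9. Its leading block $W$ matches the constant family $I$, so $W$ is orthogonal by (2).

By Lemma 10(1), this match is $W\oplus V'$ with $V'\iota=2\iota W$. The leading block of $V'$ is therefore $2W$. The eigenvalues of $2W$ are eigenvalues of $V'$, and must be its innermost ones. So Lemma 9 applies to $V'$.

Continuing, the restriction of $V$ to the blocks $j\ge0$ is $\bigoplus_j2^jW$, and $W$ matches every family $(P_t^{(j)})$. Thus $W$ passes all the probes, and Lemma 6 gives $W=\sigma W_w$. If $j_0=0$, we are done, with $\tau=\sigma$.

Let $j_0=-1$, and write $z=|z|e^{i\omega}$ and $\Omega=|z|N$. Since $z^a-1$ commutes with $W$, the equation $q(T)X=0$ becomes
$$W^2\Omega^{-2}-2\cos\omega\,W\Omega^{-1}+I=0.$$
Multiply by $W^{-1}$ on the left and $\Omega$ on the right. For the orthogonal matrix $K=W\Omega^{-1}$, this gives
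$$W^{-1}K^{-1}W=2\cos\omega\,I-K.\tag{10}$$
The right side must be orthogonal. As $\cos\omega\ne0$ by Lemma 7, this forces $K+K^{-1}=2\cos\omega\,I$. Then (10) says that $K$ commutes with $W$. So $K$ is diagonal in the eigenbasis of $W_w$, with eigenvalues $e^{\pm i\omega}$. Since $N=|z|^{-1}K^{-1}W$, the factors $\tau$ lie in $\pm\{1,e^{2i\omega},e^{-2i\omega}\}$.

If every factor is $1$, then $N=z^{-1}W_w$ and $K=\sigma e^{i\omega}$. The identity $K+K^{-1}=2\cos\omega\,I$ gives $\sigma=1$. Finally, (7) determines $E$ from $N$ and $V'$, because $[L]_T$ is invertible. The match $\bigoplus_j\lambda_jW_w$ has the same $N$ and $V'$, so it equals $V$. □

### The means remove the remaining ambiguity

For a positive rational $\gamma$, define the data set by
$$\Sigma_t=\gamma^{2t}C_t,\qquad \mu_t=\bigl((\gamma\lambda_{j_0})^te^{(t)},0,\dots,0\bigr),\tag{11}$$
where $e^{(t)}$ is the first coordinate vector of $F_t$. Thus $e^{(t)}=W_w^te$ for every $w\in\mathcal X$ and $t\in S$. Put $V_w=\gamma\bigoplus_j\lambda_jW_w$.

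**Lemma 12** *For $\gamma$ outside a finite set depending only on $S$, the fits of (11) are exactly the maps $x\mapsto V_wx$, for $w\in\mathcal X$.*

**Proof** These maps are fits by construction. Conversely, the linear part of any fit is $\gamma V$, with $V$ as in Theorem 11. Since $V$ is block lower triangular, the fit induces an affine map on block $j_0$, with linear part $\gamma N$.

Consider an eigenvector of $W_w$ on which $\gamma\lambda_{j_0}W_w$ has eigenvalue $\nu$ and $\gamma N$ has eigenvalue $\tau\nu$. The component of $\mu_t$ along it is a nonzero constant times $\nu^t$. By (1),
$$(\nu^s-1)(\tau^L\nu^L-1)=(\nu^L-1)(\tau^s\nu^s-1)\qquad(s\in S),$$
that is,
$$(\tau^L-\tau^s)\nu^{L+s}+(1-\tau^L)\nu^L+(\tau^s-1)\nu^s=0.$$
If $\tau\ne1$, then because $\gcd S=1$, this is a nonzero polynomial in $\nu$ for some $s\in S$ with $0<s<L$. There are finitely many such polynomials, and $|\nu|=\gamma|\lambda_{j_0}|$. Excluding finitely many $\gamma$ therefore forces every $\tau$ to equal $1$. By Theorem 11, $\gamma V=V_w$.

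The translation part $v$ now satisfies $[L]_{V_w}v=0$. Exclude also the values $\gamma=|\lambda_j|^{-1}$. Then $V_w$ has no eigenvalue of modulus one, so $v=0$. □

### Proof of main theorems

*Theorem 1.* The spaces $\mathcal H_{jl}$ are kernels of explicit linear systems, so (3) can be tested in polynomial time.

The algebra $\mathcal H_{00}$ is closed under adjoints. It is therefore a sum of matrix algebras over the reals, complex numbers and quaternions, and its isometry group is a product of orthogonal, unitary and symplectic groups. Because $0\oplus1$ has rank one, the irreducible summand containing the last coordinate is of real type and occurs once. It contributes a factor $\{\pm1\}$. By Lemma 4, the fits, if there are any, form a coset of the product of the other factors.

If the fit is unique, there are no other factors. Then $\mathcal H_{01}$ is the line spanned by $V\oplus1$, which gives $V$ and $v=\mu_1-V\mu_0$ by linear algebra. □

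*Theorem 2.* Use the data (11), with a fixed rational $\gamma<2^{-r}$ allowed by Lemma 12. They are computable in polynomial time and lie in $\mathbb K$. Property 1 follows from Lemmas 5, 6 and 12. Property 3 follows from $C_t=D^{2t}+O(\varepsilon)$, and property 4 from Theorem 11.

For property 2, note that $V_w$ is normal and that the moduli of its eigenvalues are fixed numbers in $(0,1)$. We have $(\lambda_jW_w)^{Mm}=\lambda_j^{Mm}\zeta I$. For $j\ge0$, this scalar is not real. For $j=-1$, it is not real for at least one of the two candidates for $\zeta$, and we choose that one; $M$ and $m$ do not depend on the choice. Thus $V_w$ has no real eigenvalue, and its principal logarithm has the required properties.

It remains to treat $S=\{0,a,a+b\}$ with $a>b$. Construct the data for $\{0,b,a+b\}$ with a fixed admissible $\gamma>|z|$, and reverse time by $t\mapsto L-t$. The fits become $V_w^{-1}=\gamma^{-1}\bigoplus_j\lambda_j^{-1}W_w^T$, and all four properties hold as before.

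For $(a,b)=(1,2)$, we have $\phi(y)=(y-1)^2(y+2)$, so $z=-2$ and $\mathbb K=\mathbb Q$. □

*Corollary 3.* (1) The fitting conditions are polynomial equations of bounded degree. A generator of $\mathbb K$ is specified by a polynomial and an isolating interval. So the problem is in $\exists\mathbb R$.

It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=x'$ and $xy=1$ have a common solution with all variables in $[1/2,2]$ [12]. Substituting $x_j=\frac54+\frac38(w_j+\bar w_j)$ turns such equations into a torus system, and Theorem 2 applies.

(2) By Valiant and Vazirani [13], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one. Encode a formula by the equations $w_j^2=1$ and one equation $(1\pm w_j)(1\pm w_k)(1\pm w_l)=0$ for each clause. Then $\mathcal X$ is its set of satisfying assignments.

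If $\hat A$ is within $c$ of $A_w$ in operator norm, then $e^{\hat A}$ is within $ce^{\kappa+c}$ of $V_w$. For a sufficiently small constant $c$, the signs of the designated entries of $e^{\hat A}$ reveal $w$.

(3) Choose a prime $p$ with $p^{1/3}\notin\mathbb K$; any prime unramified in $\mathbb K$ will do. The equation
$$\bigl(i(1-w)\bigr)^3=p(1+w)^3$$
has exactly one solution on the unit circle, and this solution satisfies $\operatorname{Im}w/(1+\operatorname{Re}w)=p^{1/3}$. So the entries of the unique fit generate a field containing $p^{1/3}$.

Each permitted operation stays within the extension obtained by adjoining all roots of a polynomial whose roots are real. Such an extension is normal and real. If $y^3-p$ is irreducible and acquires a root in a normal extension, it splits there, which is impossible in a real field. Hence $y^3-p$ remains irreducible at every step. □

**Remark 1** *The loss $L_{\mathrm{series}}$ of [1] sums squared distances between predicted and observed moments. For unequally spaced $S$ and data over $\mathbb K$, deciding whether its infimum is zero is $\exists\mathbb R$-hard. If $\mathcal X$ is nonempty, $A_w$ has loss zero. Conversely, if the loss tends to zero along a sequence, the matrices $e^{\pm tA}$ stay bounded for $t\in S$. By (2), the matrices $e^A$ have a limit point that matches the covariances, so $\mathcal X$ is nonempty. Approximating the infimum within any multiplicative factor is therefore NP-hard.*

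## Discussion

With equal spacing, every observation constrains a single application of the transition matrix, and the constraints linearize. One skipped step lets the data constrain a product of two unknown maps without exposing the intermediate state. Theorem 2 shows that this suffices to express arbitrary equations on a torus. The number of fits can then be any nonnegative integer, as the equations $w^k=1$ and $1=0$ show, and the set of fits need not be a manifold. Hardness already occurs for the times $0,1,3$, and for an equally spaced series of four or more points that loses one interior sample.

The result separates two aims of experimental design: collecting data that determine the network, and collecting data from which it can be computed. In Corollary 3(2) the moments are exact and the fit is unique, so measuring more cells cannot remove the obstruction. Measuring the same system at the missing grid points does remove it. The fit remains unique, and Theorem 1 then finds it by solving a linear system.

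These are worst-case statements. They are consistent with the generic uniqueness suggested by the simulations in [1], and they leave open whether generic data at three unequally spaced times can be inverted efficiently. Our networks lie in $\mathcal A_{n,1}$, so there is no aliasing on the sampling grid, but their frequencies exceed the Nyquist limit of the longer intervals. We have not determined which schedules remain hard when every interval must satisfy that limit, and we have not treated incommensurate times. Finally, Theorem 1 concerns transition matrices. When equally spaced data have many fits, selecting one that has a real logarithm is a separate problem.
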